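# Selfish Spatial Power Allocation under Fair SIC Is Within a Constant Gap per Receive Antenna of the MIMO Sum-Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fast fading multiple access channels with $K$ multi-antenna users and $n$ receive antennas. The base station knows the channels and applies perfect successive interference cancellation (SIC), in an order given by a coordination signal that is independent of the fading. Each user knows the channel statistics and chooses the Gaussian inputs that maximize his own rate. The fading law is arbitrary, apart from finite second moments.

Our main result concerns fair SIC, where the order is uniformly distributed. If the power constraints hold for each order separately (spatial power allocation), every Nash equilibrium is within $5.4$ bits per receive antenna of the sum-capacity, for any number of users and any signal-to-noise ratio. In every network, most fixed decoding orders also give a constant gap per antenna.

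If the users may move power between orders (space-time power allocation), the worst-case loss per antenna under fair SIC becomes $\log_2\log_2K+O(1)$ bits. No distribution of the signal chosen independently of the network improves on this by more than a constant. The Braess paradox observed numerically by Belmega et al. is therefore unbounded. Finally, for fixed $n$, a signal of $(1+o(1))\log_2K$ bits is necessary and sufficient to come within a constant of the best worst-case loss of the space-time game.

## I. Introduction

This paper deals with an uplink in which the base station (BS) controls the decoding order but not the transmitters. Each mobile station selects the power allocation (PA) that maximizes its own Shannon rate. The question is how much of the sum-capacity survives at a Nash equilibrium (NE).

Lai and El Gamal [3] studied this question for fading multiple access channels (MACs) with full channel knowledge. They found a sum-rate optimal equilibrium for single-antenna terminals, and a loss when the BS has several antennas. Belmega, Lasaulce and Debbah [2] considered two multi-antenna users with statistical channel knowledge, and introduced a random signal announcing the SIC order. They asked how this signal should be chosen and how much decentralization costs. Belmega, Lasaulce, Debbah, Jungers and Dumont [1] extended the model to $K$ users and space-time PA. They established existence and uniqueness of the NE and examined its efficiency at extreme signal-to-noise ratios (SNRs). Their two-user simulations showed a small loss and a Braess paradox: the sum-rate fell when the users were allowed to adapt their total power to the order.

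The closest quantitative result is due to Yu, Rhee, Boyd and Cioffi [4]. For a fixed order, the NE is the outcome of the first sweep of their iterative water-filling algorithm. Without fading, they proved that this sweep loses at most $(K-1)/2$ nats per real output dimension; see [5] for per-antenna constraints. General results on submodular games [6] and on greedy algorithms in random order [7] guarantee a fixed fraction of the optimum, which leaves an additive loss growing with the SNR. For diagonal channels, the sweep is related to the myopic rule for online Nash welfare, which performs poorly in adversarial order [8], [9]. We know of no earlier additive bound that is uniform in both $K$ and the SNR.

The present work goes beyond these contributions on three points.

(i) Under fair SIC, the spatial PA game loses at most $\ln 41$ nats per receive antenna (Theorem 1). Equivalently, one sweep of water-filling in random order has this expected gap, for any number of users.

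(ii) Under fair SIC, the worst-case loss per antenna of the space-time game lies between $\ln\ln K$ and $\ln\ln K+2.7$ nats (Theorem 2). This gives the worst-case size of the Braess paradox up to a constant per antenna.

(iii) In the space-time game, the best worst-case loss per antenna with a list of $N\le K$ orders is $\ln(K/N)$, up to $O(1+\ln\ln K+\ln n)$ (Theorem 3).

The upper bounds hold for all fading laws with finite second moments, including the UIU model of [1]. The sharpest lower bounds use dependent, non-Gaussian fading. For $n\ge2$, we show that the $\ln\ln K$ growth also occurs in the UIU model.

Sec. II describes the two games. Sec. III treats spatial PA and contains the main estimate, and Sec. IV treats space-time PA. Sec. V constructs the networks behind the lower bounds, and Sec. VI concludes.

## II. System Model

The BS receives
$$Y=\sum_{k=1}^KH_kX_k+Z,$$
where $K\ge2$, $H_k\in\mathbb C^{n\times n_t}$ and $Z\sim\mathcal{CN}(0,I)$. A *network* consists of power budgets $P_k>0$ and a joint law for the ergodic fading $H=(H_1,\dots,H_K)$, with $\mathbb E\|H_k\|^2<\infty$. The BS knows $H$, and the users know its law. Rates are in nats, and $|\cdot|$ denotes the determinant of a matrix.

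An *order* $\pi=(\pi_1,\dots,\pi_K)$ lists the users from the last decoded to the first decoded. The coordination signal selects $\pi$ with probability $p_\pi$, independently of $H$. *Fair SIC* is the case where $p$ is uniform. We write $\mathbb E_H$ for the expectation over the fading, and $\mathbb E$ for the expectation over all random quantities.

User $k$ chooses a covariance matrix $Q_k^\pi\succeq0$ for each order in the support of $p$. Put
$$A_t^\pi=H_{\pi_t}Q^\pi_{\pi_t}H_{\pi_t}^H,\qquad M_t^\pi=I+\sum_{s\le t}A_s^\pi .$$
The superscript is dropped when the order is clear. In order $\pi$, user $\pi_t$ obtains the rate $\mathbb E_H[\ln|M_t|-\ln|M_{t-1}|]$. A user's utility is his rate averaged over $\pi$. The two games differ only in the power constraint:

- in the *spatial* game of [2], $\operatorname{Tr}Q_k^\pi\le P_k$ for every $\pi$;
- in the *space-time* game of [1], $\sum_\pi p_\pi\operatorname{Tr}Q_k^\pi\le P_k$.

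They coincide when the order is fixed. Both are concave games with compact convex strategy sets, so equilibria exist [10].

The sum-rate in order $\pi$ is $R^\pi=\mathbb E_H\ln|M_K^\pi|$, and the network sum-rate is $R=\sum_\pi p_\pi R^\pi$. By concavity, $R$ is at most the sum-capacity
$$C=\max_{\Omega_k\succeq0,\ \operatorname{Tr}\Omega_k\le P_k}\mathbb E_H\ln\Big|I+\sum_kH_k\Omega_kH_k^H\Big|.$$

*Equilibrium conditions.* Define
$$x_t^\pi=\mathbb E_H\operatorname{Tr}(A_tM_t^{-1})\in[0,n],\qquad x_t=\sum_\pi p_\pi x_t^\pi,$$
with $x_t=0$ for $t>K$. Let $k=\pi_t$.

At a spatial NE, $Q_k^\pi$ maximizes $\mathbb E_H\ln|M_{t-1}+H_kQH_k^H|$ subject to $\operatorname{Tr}Q\le P_k$. The first-order condition is
$$\mathbb E_H\operatorname{Tr}\big(H_kQH_k^HM_t^{-1}\big)\le x_t^\pi\qquad\text{for all }Q\succeq0\text{ with }\operatorname{Tr}Q\le P_k.\tag{1}$$

A feasible space-time profile is an NE if and only if there are multipliers $\lambda_k\ge0$, independent of $\pi$ and satisfying complementary slackness, such that $Q_k^\pi$ maximizes $\mathbb E_H\ln|M_{t-1}+H_kQH_k^H|-\lambda_k\operatorname{Tr}Q$ over $Q\succeq0$. This last requirement reads
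$$\mathbb E_H\operatorname{Tr}\big(H_kQH_k^HM_t^{-1}\big)\le\lambda_k\operatorname{Tr}Q\quad\text{for all }Q\succeq0,\qquad x_t^\pi=\lambda_k\operatorname{Tr}Q_k^\pi.\tag{2}$$

Since $\ln|\cdot|$ is strictly concave, all the maximizers in either problem give the same $A_t$ almost surely. By induction, at a given NE, $A_t^\pi$ depends only on $H$ and $(\pi_1,\dots,\pi_t)$. In the spatial game, $R^\pi$ is thus the unique equilibrium sum-rate for the fixed order $\pi$.

*Three standard facts.* For random $X,M\succ0$, the arithmetic-geometric mean inequality and Jensen's inequality give
$$\mathbb E\ln|XM^{-1}|\le n\ln\Big(\tfrac1n\,\mathbb E\operatorname{Tr}(XM^{-1})\Big).\tag{3}$$

If $M\succ0$ is fixed and $D_1,\dots,D_j\succeq0$ are exchangeable, then
$$\mathbb E\operatorname{Tr}\big[D_j(M+D_1+\dots+D_j)^{-1}\big]\le n/j.\tag{4}$$
Indeed, the $j$ analogous traces have the same mean, and their sum is at most $n$. This is the backwards analysis of [12], as used for leverage scores in [13].

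Finally, for $B_k\succeq0$, the Cauchy-Binet formula shows that $|I+\sum_kz_kB_k|$ is a polynomial in $z$ with nonnegative coefficients.

## III. Spatial Power Allocation

**Theorem 1.** *[Constant gap] Under fair SIC, the equilibria of the spatial game have the following properties.*

*(a) In every network, $C-R\le n\ln41$.*

*(b) In every network and for every $r\ge0$, the fraction of orders with $C-R^\pi>n(\ln60+3r)$ is at most $e^{-r}$.*

*(c) For all $K$, $n$ and $\delta>0$, there is a network in which every order satisfies*
$$C-R^\pi\ge n\ln\frac{K}{(K!)^{1/K}}-\delta .$$

The logarithm in (c) tends to $1$ as $K\to\infty$, so a loss proportional to $n$ cannot be avoided. Part (c) is proved in Sec. V.

For (a) and (b), we show that $x_t$ decays like $n/t$ on average. If each user kept the same covariance in all orders, this would follow from (4). The difficulty is that each user reacts to the interference he faces, which destroys exchangeability. We restore it by comparing his signal with the one he would have sent from an earlier position. The following inequality makes this comparison possible, and is proved in Appendix A.

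**Lemma 1.** *Let $M_0,W\succ0$ and $\theta>0$. For $1\le t\le l$, let $A_t,D_t\succeq0$ and $M_t=M_{t-1}+A_t$. Then*
$$\sum_t\operatorname{Tr}(A_tM_t^{-1})\le\ln|I+\theta WM_0^{-1}|+\sum_t\operatorname{Tr}\big[D_t(W+D_t)^{-1}\big]+\frac1\theta\sum_t\operatorname{Tr}\big[A_t(W+D_t)^{-1}\big].\tag{5}$$

**Lemma 2.** *Under fair SIC, at any NE of either game and for every integer $m\ge0$,*
$$X(m):=\sum_{m<t\le2m+1}x_t\le10n .$$

*Proof.* We use induction on $m$. The claim is immediate for $m\le9$, since $x_t\le n$, and for $m\ge K$. Let $10\le m<K$, and put $m_1=\lfloor m/2\rfloor$ and $m_2=\lfloor m_1/2\rfloor$. The induction hypothesis gives
$$\sum_{m_2<t\le m_1}x_t\le10n,\qquad\sum_{m_2<t\le m}x_t\le20n.$$
Since $m_1-m_2\ge(m-1)/4$, there is an index $s$ with
$$2\le m_2\le s\le\frac m2-1,\qquad x_{s+1}\le\frac{40n}{m-1}.$$

For $t>s$, let $\pi'$ be the order obtained from $\pi$ by exchanging the entries $s+1$ and $t$, and put $D_t=A_{s+1}^{\pi'}$. This is the signal that would be received from user $\pi_t$ if he came directly after $\pi_1,\dots,\pi_s$. The order $\pi'$ is uniformly distributed, and $M_{s+1}^{\pi'}=M_s+D_t$.

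In the equilibrium condition of user $\pi_t$ for the order $\pi$, insert his covariance for $\pi'$, and vice versa. Averaging (1) or (2) over $\pi$ gives
$$\begin{array}{lll}\text{spatial:}&\mathbb E\operatorname{Tr}(D_tM_t^{-1})\le x_t,&\mathbb E\operatorname{Tr}[A_t(M_s+D_t)^{-1}]\le x_{s+1},\\[3pt]\text{space-time:}&\mathbb E\operatorname{Tr}(D_tM_t^{-1})\le x_{s+1},&\mathbb E\operatorname{Tr}[A_t(M_s+D_t)^{-1}]\le x_t.\end{array}\tag{6}$$

Apply Lemma 1 to the positions $m<t\le\min(2m+1,K)$, with initial matrix $M_m$ and
$$\theta=40,\qquad W=M_s+\sum_{s<t\le m}D_t .$$
The left side of (5) has mean $X(m)$. We bound the means of the three terms on the right.

*First term.* Since $M_m\succeq M_t$ for $t\le m$,
$$\mathbb E\operatorname{Tr}(WM_m^{-1})\le n+\sum_{s<t\le m}\mathbb E\operatorname{Tr}(D_tM_t^{-1}).$$
By (6), this is at most $21n$ in the spatial game, and at most $n+(m-s)x_{s+1}\le41n$ in the space-time game. By (3), the first term has mean at most $n\ln841$ and $n\ln1641$, respectively.

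*Second term.* Condition on $H$ and $\pi_1,\dots,\pi_s$. Then each $D_t$ is one and the same function of the user $\pi_t$. For $t>m$, the matrices $D_{s+1},\dots,D_m,D_t$ are therefore exchangeable. By (4), the second term has mean at most
$$\frac{(m+1)n}{m-s+1}\le2n.$$

*Third term.* We use $W\succeq M_s$ and (6). In the spatial game the mean is at most $(m+1)x_{s+1}/40\le11n/9$. In the space-time game it is at most $X(m)/40$.

Collecting the terms, we obtain
$$X(m)\le n\Big(\ln841+2+\frac{11}9\Big)<10n\qquad\text{and}\qquad X(m)\le\frac{40}{39}\,n(\ln1641+2)<10n$$
in the two games, respectively. ∎

*Proof of Theorem 1(a) and (b).* Let $K_i=\lfloor K/2^i\rfloor$. For $i\ge0$, call the positions $K_{i+1}<t\le K_i$ *block $i$*. Since $K_i\le2K_{i+1}+1$, Lemma 2 bounds the sum of the $x_t$ over each block by $10n$.

Let $i_k$ be the block containing the position of user $k$, and put $w_k=2^{1-i_k}$. We have
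$$\Pr[i_k\ge j]=K_j/K\le2^{-j}.$$
Thus $i_k$ is stochastically dominated by a geometric variable of mean $1$, and
$$\mathbb E\ln w_k\ge0,\qquad\mathbb E\,w_k^{-1/2}\le\sum_{j\ge0}2^{-j-1}2^{(j-1)/2}=\frac{1+\sqrt2}2.\tag{7}$$

Let $(\Omega_k)$ achieve the sum-capacity, and set
$$B_k=H_k\Omega_kH_k^H,\qquad G(w)=I+\sum_kw_kB_k,\qquad\beta_k=\mathbb E_H\operatorname{Tr}\big[B_kG(\mathbf 1)^{-1}\big].$$
The $\beta_k$ are nonnegative, do not depend on $\pi$, and have sum at most $n$. As $|G(w)|$ is a polynomial with nonnegative coefficients, its logarithm is convex in $(\ln w_k)_k$. The tangent inequality at $w=\mathbf 1$ gives
$$\mathbb E_H\ln|G(w)|\ge C+\sum_k\beta_k\ln w_k .$$

On the other hand, (1) and $M_K\succeq M_t$ give $\mathbb E_H\operatorname{Tr}(B_{\pi_t}M_K^{-1})\le x_t^\pi$. By (3),
$$\mathbb E_H\ln|G(w)|-R^\pi\le n\ln\zeta,\qquad\zeta=1+\frac1n\sum_tw_{\pi_t}x_t^\pi .$$
The weight $w_{\pi_t}$ depends only on $t$, so
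$$\mathbb E\,\zeta\le1+10\sum_{i\ge0}2^{1-i}=41.$$
For every order, we now have
$$C-R^\pi\le n\ln\zeta-\sum_k\beta_k\ln w_k.\tag{8}$$
Taking expectations and using (7) proves (a).

For (b), let $U=\prod_kw_k^{-\beta_k/(2n)}$. The weighted arithmetic-geometric mean inequality and (7) give $\mathbb EU\le(1+\sqrt2)/2$. By (8) and Hölder's inequality,
$$\mathbb E\exp\Big(\frac{C-R^\pi}{3n}\Big)\le(\mathbb E\,\zeta)^{1/3}(\mathbb EU)^{2/3}\le60^{1/3}.$$
Markov's inequality concludes the proof. ∎

**Remark 1.** The BS may draw one order at random, announce it once, and keep it. It then needs no further signaling and no knowledge of the statistics, and (b) bounds its loss with high probability. By (a), every network has a fixed order that loses at most $n\ln41$. Hence a BS that optimizes $p$ for the network at hand achieves this gap in either game.

**Remark 2.** The power constraint entered the proof only through (1). Parts (a) and (b) therefore hold when each user's covariances are restricted to any nonempty compact convex set, with $C$ defined over the same sets. Per-antenna constraints are one example.

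*Sum-rate efficiency.* In the terminology of [1], part (a) states that $\mathrm{SRE}=R/C\ge1-n\ln41/C$ for the spatial game under fair SIC.

## IV. Space-Time Power Allocation

Fix $K$ and $n$. Let $\Delta(p)$ be the supremum of $(C-R)/n$ over all networks, with any $n_t$, and all equilibria of the space-time game. It measures the guarantee offered by a signal whose distribution does not depend on the network, such as the external source proposed in [1].

**Theorem 2.** *[Worst-case loss] For fair SIC,*
$$\ln\ln K\le\Delta(p)\le\ln(10\log_2K)<\ln\ln K+2.7 .$$
*For every distribution $p$,*
$$\Delta(p)\ge\ln\max\Big\{\ln K,\ K\max_\pi p_\pi\Big\}-1 .$$

*Proof.* The lower bounds are proved in Sec. V. For any $p$, condition (2) and complementary slackness give
$$V:=\sum_tx_t=\sum_k\lambda_kP_k .$$
With $B_k$ as in Sec. III, (2) also gives $\mathbb E_H\operatorname{Tr}(B_kM_K^{-1})\le\lambda_kP_k$. Therefore, by (3),
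$$C-R\le n\ln(1+V/n).\tag{9}$$
This step is a logarithmic form of the duality argument of [4].

There are $\lfloor\log_2K\rfloor+1$ nonempty blocks, and the two of highest index contain at most three positions in total. Under fair SIC, Lemma 2 gives
$$V\le3n+10n(\lfloor\log_2K\rfloor-1).$$
Substituting in (9) proves the upper bound. ∎

*The Braess paradox.* Let $R^{\rm sp}$ and $R^{\rm st}$ be equilibrium sum-rates of the spatial and space-time games under fair SIC.

**Corollary 1.** *In every network,*
$$-n\ln41\le R^{\rm sp}-R^{\rm st}\le n\ln(10\log_2K).$$
*For all $K$ and $n$, there are a network and equilibria with $R^{\rm sp}-R^{\rm st}\ge n(\ln\ln K-\ln41)$.*

*Proof.* Both sum-rates are at most $C$, so the first statement follows from Theorems 1 and 2. Sec. V gives a network with $C-R^{\rm st}\ge n\ln\ln K$. Applying Theorem 1(a) to it proves the second statement. ∎

The larger strategy sets can thus bring only a bounded gain per antenna, whereas the loss they can cause is unbounded in $K$.

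*Size of the coordination signal.* Fair SIC uses $K!$ orders. Let $\Delta_N$ be the infimum of $\Delta(p)$ over the distributions supported on at most $N$ orders.

**Theorem 3.** *[Short coordination signals] There is an absolute constant $c$ such that, for all $K\ge2$, $n\ge1$ and $N\ge1$,*
$$\max\Big\{\ln\ln K,\ \ln\frac KN\Big\}-1\le\Delta_N\le\ln\ln K+\ln\Big(\ln(2n)+\frac{n^3K\ln K}N\Big)+c .$$

The lower bound follows from Theorem 2. The upper bound is proved in Appendix C, using a randomly chosen list of orders.

For $N\le K$, each bit of the signal buys one bit of sum-rate per antenna, up to a total error of $O(1+\ln\ln K+\ln n)$. For fixed $n$, reaching $\ln\ln K+O(1)$ requires $N=\Omega(K/\ln K)$, and $N=O(K\ln K)$ suffices. Both thresholds correspond to $(1+o(1))\log_2K$ bits.

## V. Worst-Case Networks

The networks below use geometrically spaced gains, a device familiar from lower bounds in online allocation [8]. Let the fading state be a random permutation $\sigma$ of $\{1,\dots,K\}$. We say that $k$ *outranks* $j$ if $\sigma(k)>\sigma(j)$. For $T>1$, take $n_t=2n$, $P_k=n$ and
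$$H_k=\begin{cases}T^{\sigma(k)/2}\,[\,I\ \ 0\,]&\text{if }\sigma(k)=K,\\ T^{\sigma(k)/2}\,[\,0\ \ I\,]&\text{otherwise.}\end{cases}$$
A user's first $n$ antennas are thus active when he is the strongest user, and his other antennas are active the rest of the time.

Let $a_k=\Pr[\sigma(k)=K]$. Let $r_k^\pi$ be the probability that $k$ outranks all the users listed before him in $\pi$, and put $r_k=\sum_\pi p_\pi r_k^\pi$. Note that $r_k^\pi\ge a_k$.

**Lemma 3.** *Fix $p$ and the law of $\sigma$. As $T\to\infty$, the space-time game has an NE with*
$$C-R\ge n\sum_{k:\,a_k>0}a_k\ln\frac{r_k}{a_k}-o(1).$$

*Proof.* Suppose first that $n=1$, and take any NE. Only the diagonal entries $y_k^\pi$ and $z_k^\pi$ of $Q_k^\pi$ matter, so we may take this matrix diagonal. These entries are at most $1/p_{\min}$, where $p_{\min}$ is the least positive $p_\pi$. Put $\varepsilon=(1+K/p_{\min})/T$.

When user $k$ outranks all his predecessors, the noise and interference he faces total at most $\varepsilon T^{\sigma(k)}$. Applying (2) to each antenna gives
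$$\lambda_k\ge\frac{a_k}{y_k^\pi+\varepsilon},\qquad\lambda_k\ge\frac{r_k^\pi-a_k}{z_k^\pi+\varepsilon}.$$
Hence $\lambda_k(y_k^\pi+z_k^\pi+2\varepsilon)\ge r_k^\pi$. Averaging over $\pi$ yields $\lambda_k(1+2\varepsilon)\ge r_k$.

The optimality of $y_k^\pi$ also gives, with $t$ the position of $k$,
$$\lambda_ky_k^\pi=\mathbb E_H\Big[\mathbf 1_{\{\sigma(k)=K\}}\frac{T^Ky_k^\pi}{M_t}\Big]\le a_k .$$
Thus $y_k^\pi\le(1+2\varepsilon)a_k/r_k$ whenever $a_k>0$, and
$$R\le K\ln T+\sum_{k:\,a_k>0}a_k\ln\Big((1+2\varepsilon)\frac{a_k}{r_k}+\varepsilon\Big).$$
Putting all the power on the first antennas shows that $C\ge K\ln T$. This proves the case $n=1$.

For general $n$, the matrices $Q_k^\pi\otimes I_n$ satisfy (2) with the same multipliers. Both $R$ and the lower bound on $C$ are multiplied by $n$. ∎

*Proof of Theorem 1(c).* Let $\sigma$ be uniform and fix any order $\pi$. Then $a_k=1/K$ and $r_{\pi_t}=1/t$. The sum in Lemma 3 equals $\frac1K\sum_t\ln(K/t)$. The network does not depend on $\pi$, so one large $T$ serves for all orders. ∎

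*Proof of the lower bounds in Theorem 2.* Write $\rho_K=1+\frac12+\dots+\frac1K$, so that $\rho_K>\ln K$. Under fair SIC with $\sigma$ uniform, $r_k=\rho_K/K$. Lemma 3 then gives $C-R\ge n\ln\ln K$ for large $T$.

For general $p$, choose a numbering of the users. Let $q_k$ be the probability that $k$ is listed before all of $k+1,\dots,K$, and put $\rho=\sum_kq_k$. Generate $\sigma$ by drawing a user $J$ with $\Pr[J=k]=q_k/\rho$, giving him the top rank, and ranking the others by their numbers. Then $a_k=q_k/\rho$.

If $J\ge k$, only users with larger numbers can outrank $k$. Hence $r_k\ge q_k(a_k+\dots+a_K)$, and
$$\sum_ka_k\ln\frac{r_k}{a_k}\ge\ln\rho+\sum_ka_k\ln(a_k+\dots+a_K)\ge\ln\rho+\int_0^1\ln u\,du=\ln\rho-1 .$$
For a uniformly random numbering, $\rho$ has mean $\rho_K$, so some numbering gives $\rho\ge\rho_K$. Numbering the users along the most likely order gives $\rho\ge K\max_\pi p_\pi$. ∎

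The dependence between the users' channels is not essential to the growth in $K$.

**Proposition 1.** *For all $K$ and $n$, there is a network with constant diagonal $n\times n$ channels whose space-time game has, under fair SIC, an NE with*
$$C-R\ge(n-1)\ln\ln K-n\ln16 .$$
*The same holds for a network in the UIU model of [1], with independent zero-mean Gaussian links and sufficiently many transmit antennas.*

The proof is given in Appendix B.

## VI. Conclusions

With perfect SIC, a random decoding order keeps selfish users within a constant per receive antenna of the sum-capacity, provided that they cannot move power from one order to another. Drawing the order once is enough. If the order is redrawn and power is constrained only on average, the worst-case loss per antenna is $\ln\ln K+O(1)$ under fair SIC. This is optimal, up to a constant, among signals that do not depend on the network.

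We have not found the best constant in Theorem 1. For large $K$, it lies between $1$ and $\ln41\approx3.71$ nats. The lists of orders in Theorem 3 are not explicit, and we do not know whether the dependence of that bound on $n$ is necessary.

## Appendix A: Proof of Lemma 1

Put $Y_t=M_t+\theta W$ and write
$$M_t^{-1}=\big[M_t^{-1}-Y_t^{-1}\big]+\big[Y_t^{-1}-(Y_t+\theta D_t)^{-1}\big]+(Y_t+\theta D_t)^{-1}.$$
We multiply by $A_t$, take traces, and bound the three parts in turn.

The function $\varphi(M)=\ln|M+\theta W|-\ln|M|$ is nonnegative and convex on positive definite matrices [11]. Indeed, its second derivative in a Hermitian direction $X$ is
$$\operatorname{Tr}\big[(M^{-1}X)^2\big]-\operatorname{Tr}\big[((M+\theta W)^{-1}X)^2\big],$$
and $\operatorname{Tr}(PXPX)$ is nondecreasing in $P\succeq0$. The tangent inequality at $M_t$ gives
$$\operatorname{Tr}\big[A_t(M_t^{-1}-Y_t^{-1})\big]\le\varphi(M_{t-1})-\varphi(M_t).$$
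The sum over $t$ is at most $\varphi(M_0)=\ln|I+\theta WM_0^{-1}|$.

The second bracket is positive semidefinite, and $A_t\preceq Y_t$. Its contribution is therefore at most
$$\operatorname{Tr}\big[I-Y_t(Y_t+\theta D_t)^{-1}\big]=\operatorname{Tr}\big[\theta D_t(Y_t+\theta D_t)^{-1}\big]\le\operatorname{Tr}\big[D_t(W+D_t)^{-1}\big].$$

Finally, $(Y_t+\theta D_t)^{-1}\preceq\theta^{-1}(W+D_t)^{-1}$. Adding the three bounds proves (5). ∎

## Appendix B: Proof of Proposition 1

Let $q_k=1/(K-k+1)$, the probability that $k$ is listed before $k+1,\dots,K$. For $1\le i\le n$, let $b_i$ be the least $k$ with $q_1+\dots+q_k\ge i\rho_K/n$. Then $b_n=K$ and
$$\sum_{b_i\le k\le b_j}q_k\ge(j-i)\frac{\rho_K}n\qquad(j\ge i).$$
Give user $k$ the power gain $g_{ki}=16^{\min(k,b_i)}$ on subchannel $i$.

Set all the multipliers to $1$. Facing noise and interference $\mu$ on subchannel $i$, user $k$ sends the power $(1-\mu/g_{ki})^+$, which raises the level to $\max(\mu,g_{ki})$. Define $P_k$ as his resulting average total power. By (2), this profile is an NE, and its sum-rate is $R=\sum_ib_i\ln16$.

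If $k$ precedes $k+1,\dots,K$, he sends at least $15/16$ on each subchannel $j$ with $b_j\ge k$. Consequently $P_K\ge15/16$ and, for $i<n$,
$$\sum_{k\ge b_i}P_k\ge\frac{15}{16}\sum_{j\ge i}\ \sum_{b_i\le k\le b_j}q_k\ge\frac{15}{16}\,\rho_K\,\frac{(n-i)(n-i+1)}{2n}.$$
If every user spreads his budget uniformly, subchannel $i$ receives a power of at least $16^{b_i}\sum_{k\ge b_i}P_k/n$. Using $n!\ge(n/e)^n$, we get
$$e^{C-R}\ge\Big(\frac{15}{16}\Big)^n\Big(\frac{\rho_K}2\Big)^{n-1}\Big(\frac{n!}{n^n}\Big)^2>\rho_K^{\,n-1}\,16^{-n}.$$

For the UIU model, replace transmit antenna $i$ of user $k$ by $L$ antennas, with independent $\mathcal{CN}(0,g_{ki})$ links to receive antenna $i$ and zero links to the others. Construct the NE and the budgets as before, with unit multipliers.

The law of $H_k$ is invariant under unitary transformations within each group of $L$ antennas. By concavity, we may take each covariance block diagonal, with blocks proportional to the identity. The gain $g_{ki}$ is then multiplied by an average of $L$ independent unit exponentials, which tends to $1$ in mean.

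The power on each subchannel maximizes a strictly concave function on $[0,1]$. By induction on the position, these powers converge to those of the constant network as $L\to\infty$. So do the budgets, the equilibrium sum-rate and the sum-rate of uniform PA. The strict inequality above therefore persists for large $L$. ∎

## Appendix C: Proof of the Upper Bound in Theorem 3

Here $c$ denotes absolute constants whose values may change, and
$$\eta=1+\frac{n^3K\ln K}N .$$
A *profile* is a tuple $B=(B_1,\dots,B_K)$ of positive semidefinite $n\times n$ matrices. For a set $S$ of users, put
$$B_S=I+\sum_{k\in S}B_k,\qquad\ell_k(S)=\operatorname{Tr}\big(B_kB_{S\cup\{k\}}^{-1}\big).$$
Let $S_m$ be the set of the first $\min(m,K)$ users of $\pi$. For $1\le m<K$, define
$$g=\frac1n\sum_{k\in S_{2m}\setminus S_m}\ell_k(S_m),\qquad h=\frac m{nK}\sum_{k\notin S_m}\ell_k(S_m).$$

### A. A short list of orders

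We construct a distribution $p$ on at most $N$ orders such that, for all $B$, $m$ and $k$,
$$\sum_\pi p_\pi(g+h)\le c\eta,\qquad\Pr[k\in S_m]\le c\eta\,\frac mK.\tag{10}$$

*Tails for a fixed profile.* Let $\mathcal U$ be a set of $L>m$ users. The function $f(S)=\sum_{k\in\mathcal U\setminus S}\ell_k(S)$ is nonincreasing in $S$. By (4), its mean over the $j$-subsets of $\mathcal U$ is at most $Ln/(j+1)$.

For an integer $r\ge1$, draw $r$ independent uniform subsets of $\mathcal U$ of size $\lfloor m/r\rfloor$, and complete their union at random to an $m$-subset $S$. The set $S$ is uniform. Markov's inequality, applied to each of the $r$ subsets, gives
$$\Pr[f(S)>eLnr/m]\le e^{-r}.$$
Let $\pi$ be uniform. We apply this bound with $\mathcal U=\{1,\dots,K\}$, and also, conditionally on $S_{2m}$, with $\mathcal U=S_{2m}$. This gives $\Pr[g+h>3er]\le2e^{-r}$. Hence, for an absolute constant $c_1$,
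$$\mathbb E\exp\big((g+h)/c_1\big)\le e.\tag{11}$$

*Reduction to finitely many profiles.* Write
$$\Big|I+\sum_kz_kB_k\Big|=\sum_\alpha\gamma_\alpha z^\alpha .$$
There are at most $(K+1)^n$ multi-indices $\alpha$ of total degree at most $n$. Each $\gamma_\alpha$ is nonnegative, and is a polynomial of degree at most $n$ in the $Kn^2$ real coordinates of $B$. Moreover $\gamma_0=1$. Differentiation in $z_k$ gives
$$\ell_k(S)=\frac{\sum_\alpha\alpha_k\gamma_\alpha}{\sum_\alpha\gamma_\alpha},$$
where both sums run over the $\alpha$ supported in $S\cup\{k\}$.

Let $J=\lceil\log_2(K(K+1)^n)\rceil$. Classify the profiles by the signs of all the polynomials $\gamma_\alpha-2^j\gamma_{\alpha'}$ with $0\le j\le J$. We use Warren's theorem, in the form that allows zero signs [14], [15]: a family of $\Lambda$ real polynomials of degree at most $n$ in $d$ variables has at most $(8en\Lambda)^d$ sign patterns. The number of classes is therefore at most $\exp(cn^3K\ln K)$.

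Let $B$ and $B'$ be in the same class, and fix $S$ and $k$. Among the indices supported in $S\cup\{k\}$, the same index gives the largest coefficient for both profiles. Divide the coefficients by this largest one, and call the results $u_\alpha$ and $u'_\alpha$. The equality of signs gives
$$u_\alpha\le2u'_\alpha+2^{-J},\qquad u'_\alpha\le2u_\alpha+2^{-J}.$$
Since $\sum u_\alpha\ge1$, it follows that
$$\sum u'_\alpha\le3\sum u_\alpha,\qquad\sum\alpha_ku_\alpha\le2\sum\alpha_ku'_\alpha+\frac nK .$$
Thus $\ell_k(S)\le6\ell'_k(S)+n/K$, and $g+h\le6(g'+h')+2$ for every order. It suffices to obtain the first bound in (10) for one representative of each class.

*Sampling.* Draw $N$ independent uniform orders, and let $p$ be their empirical distribution. By (11), for fixed $B$ and $m$, the sum of $(g+h)/c_1$ over the sample exceeds $N+v$ with probability at most $e^{-v}$. Take $v=cn^3K\ln K$. A union bound over $m$ and the representatives proves the first part of (10) with probability at least $3/4$.

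The number $F$ of sampled orders with $k\in S_m$ satisfies $\mathbb Ee^F\le e^{2Nm/K}$. With probability at least $3/4$, we therefore have $F\le2Nm/K+\ln(4K^2)$ for all $k$ and $m$. This proves the second part. Some sample satisfies both.

### B. The equilibrium loss for this list

Fix a network and a space-time NE for $p$, with multipliers $\lambda_k$. Fix $1\le m<K$ and put $\tau=m/(2nK)$.

*A reference profile.* Let $S'$ contain each user independently with probability $\tau$, independently of $H$ and $\pi$. Choose matrices $\widehat Q_k\succeq0$ that maximize
$$\mathbb E\ln|B_{S'}|-\tau\sum_k\lambda_k\operatorname{Tr}\widehat Q_k,\qquad B_k=H_k\widehat Q_kH_k^H .$$
A maximizer exists. Indeed, if $\lambda_k=0$, then (2) forces $H_k=0$ almost surely and we take $\widehat Q_k=0$. In the remaining variables, the objective tends to $-\infty$ at infinity. The first-order conditions are
$$\mathbb E\operatorname{Tr}\big(H_kQH_k^HB_{S'\cup\{k\}}^{-1}\big)\le\lambda_k\operatorname{Tr}Q\qquad(Q\succeq0),\tag{12}$$
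with equality at $Q=\widehat Q_k$. Summing the equalities gives
$$\tau\sum_k\lambda_k\operatorname{Tr}\widehat Q_k=\mathbb E\sum_{k\in S'}\operatorname{Tr}\big(B_kB_{S'}^{-1}\big)\le n.\tag{13}$$

*Comparison with the actual order.* Fix $H$ and $\pi$, and let $W=B_{S_m}$. Call $k$ *heavy* if $B_k\not\preceq W$. A heavy user lies outside $S_m$ and has $\ell_k(S_m)\ge1/2$, so there are at most $h/\tau$ of them. Since $\tau\le1/2$, the set $S'$ avoids them all with probability at least $(1-\tau)^{h/\tau}\ge4^{-h}$.

Every other user outside $S_m$ satisfies
$$B_k\preceq\operatorname{Tr}(B_kW^{-1})\,W\preceq2\ell_k(S_m)\,W .$$
Conditionally on $S'$ containing no heavy user, the mean of $B_{S'}$ is thus at most $(1+h)W$. We also have $B_{S'\cup\{k\}}\preceq B_{S'}+B_k$. Operator convexity of the inverse now gives, for every $k$,
$$\mathbb E_{S'}B_{S'\cup\{k\}}^{-1}\succeq4^{-h}\big((1+h)W+B_k\big)^{-1}\succeq e^{-3h}(W+B_k)^{-1}.\tag{14}$$

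*Conclusion.* Apply Lemma 1 to the positions $m<t\le\min(2m,K)$, with initial matrix $M_m$, this $W$, $D_t=B_{\pi_t}$ and $\theta=2e^{3h}$. Let $\bar X=\sum_{m<t\le2m}x_t$.

By (14), (12) and the equality in (2), the third term of (5) has mean at most $\bar X/2$. The second term equals $ng$. The first is at most $n\ln\theta+\ln|I+WM_m^{-1}|$. Moreover, (2), (10) and (13) give
$$\mathbb E\operatorname{Tr}(WM_m^{-1})\le n+\sum_k\Pr[k\in S_m]\,\lambda_k\operatorname{Tr}\widehat Q_k\le c\eta n^2 .$$
Since (10) holds for every profile, it applies to each realization of $H$. Together with (3), these estimates yield
$$\bar X\le cn\big(\eta+\ln(2n)\big).$$
Summing over $m=1,2,4,\dots$ and adding $x_1\le n$ gives
$$V\le cn\big(\eta+\ln(2n)\big)\ln K .$$
The theorem follows from (9). ∎
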